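# Guided estimation of the mean beyond the end of follow-up in generalized linear models with an unknown baseline distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parametrically guided local quasi-likelihood for right censored data estimates a truncated mean, because nothing is observed after the end of follow-up. We show that the truncation can be removed when the conditional laws of a nonnegative response are exponential tilts of an *unknown* distribution satisfying an exponential moment condition. Censoring is conditionally independent and may depend arbitrarily on the covariates, provided that follow-up can reach a fixed horizon before which the response is nondegenerate. The conditional mean is then identified as soon as the (bounded) canonical parameter takes infinitely many values. Suppose that this parameter, a function on $[0,1]^d$, is a smooth linearly parametrized guide plus a remainder in a Hölder ball of order $s\ge1$ and radius $L\le1$, and that the tilt model holds up to a small error $\epsilon$ in log-density. Under uniform nondegeneracy conditions, at an interior point where the canonical parameter is bounded away from its extreme values, the minimax risk for the untruncated mean has exact order
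$$L^{d/(2s+d)}n^{-s/(2s+d)}+(\log n)^{3/2}n^{-1/2}+\epsilon\log(1/\epsilon).$$
It is attained by a guided estimator tuned to the constants of the class. We also obtain the rates for all higher cumulants. In the same model, a restricted mean whose horizon exceeds the follow-up cannot be estimated faster than $\log\log n/\log n$.

**Keywords and phrases:** Exponential tilt, generalized linear model, insufficient follow-up, minimax rate, parametric guide, right censoring, variance function.

## 1. Introduction

Quasi-likelihood [26] estimates a conditional mean from a postulated relation between mean and variance. Its local version [9] needs no parametric form for the regression function. Following the idea of a parametric start [14], it was shown in [10] that a rough parametric model can still serve as a guide and reduce the bias of the local fit.

Talamakrouni, El Ghouch and Van Keilegom [23] extended guided local quasi-likelihood to right censored responses, using synthetic data and Beran's estimator [1]. Their target is $E(\phi(Y)|X=x)$, where $\phi$ must vanish beyond a horizon lying inside the follow-up period. Restrictions of this kind are standard in nonparametric censored regression. They exclude the quantity that a generalized linear model is meant to describe, namely $m(x)=E(Y|X=x)$.

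Some structure is needed to recover $m$. In a location-scale model, [25] transfers information on the tail from lightly censored covariate values to heavily censored ones. In a linear model, [6] proves that the mean is consistently estimable under finite follow-up if a covariate has unbounded support; see also [18] for censored location models. In these approaches, the tail of the error distribution is recovered to the extent that some covariate values bring it into the observation window. In a Cox model it is never recovered, since changing the baseline hazard after the end of follow-up does not affect the data.

Our starting point is Section 3.2 of [23], where the exponentiated quasi-likelihood is taken as the density of the response. Up to a base measure, this describes a natural exponential family, and both simulation models of [23] are of this type. If the family is known, extrapolation is a parametric exercise. We keep the exponential structure and leave the family, and hence its variance function, unspecified. With a parametric predictor, this is the generalized linear model with unspecified reference distribution [22, 15], or proportional likelihood ratio model [20]. Censored versions are studied in [27, 13] and, for finitely many populations, in [3]. To our knowledge, identification and optimal estimation of the mean under insufficient follow-up have not been obtained in this model.

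The key observation is that the fraction of subjects who outlive the study varies with the covariates, and its rate of variation reveals their mean lifetime. No part of the tail has to be observed at any covariate value. Under the assumptions of Section 3, this leads to the following results.

* The mean is identified if the canonical parameter takes infinitely many values. With finitely many values, it is in general not identified (Proposition 3.1).
* Away from the extreme values of the canonical parameter, we find the minimax rate for the mean and for every cumulant (Theorem 3.1). With a wrong guide, the mean is estimable at the rate of uncensored nonparametric regression. With a correct guide the rate is $(\log n)^{3/2}/\sqrt n$. A small error $\epsilon$ in the tilt model costs $\epsilon\log(1/\epsilon)$.
* At the extreme values, only the powers of the logarithms in the upper bound change (Theorem 3.2).
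* Restricted means beyond the follow-up are far harder to estimate than the unrestricted mean (Proposition 3.2).

The tilt assumption is stronger than the two-moment assumption of [23]. In return, the target is not truncated, the variance function is unknown, and the censoring distribution need not even be continuous in the covariates.

We use several existing ideas. Identity (2.3) below is a relative of Tweedie's formula [8], and the identification argument resembles the use of exponential families in [21]. Logarithmic factors are familiar in the estimation of analytic functions [16]. We also use local polynomial hazard estimation [19], the additive guide of [10], weights chosen by convex duality as in optimal recovery [7], and moment matching [17, 4].

Section 2 presents the model and the estimator, Section 3 the results, and Section 4 some conclusions. All proofs are in the Appendix.

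## 2. Model and methodology

We observe $n$ independent copies of $(X,T,\delta)$, where $X\in[0,1]^d$, $T=\min(Y,C)$ and $\delta=I(Y\le C)$. The response $Y\geq0$ and the censoring variable $C$ are independent given $X$. Time is scaled so that follow-up can reach the horizon $1$. It may never exceed it. Let $F_x$ be the law of $Y$ given $X=x$.

### 2.1. The mean from the observable part of the distribution

For a probability measure $\nu$ on $[0,\infty)$, put
$$\kappa(t)=\log\int e^{ty}\nu(dy),\qquad \nu_t(dy)=e^{ty-\kappa(t)}\nu(dy).$$
The tilt model states that
$$F_x=\nu_{\eta(x)},\tag{2.1}$$
with $\nu$ and $\eta$ both unknown. The measure $\nu$ may be discrete, continuous or neither. Replacing $(\nu,\eta)$ by $(\nu_a,\eta-a)$ does not change (2.1). We call this rebasing.

For a signed measure $\mu$, define
$$U_\mu(t)=\frac{\int_{[0,1]}ye^{ty}\mu(dy)}{\int_{[0,1]}e^{ty}\mu(dy)},\qquad U=U_\nu,\qquad \ell(t)=\log\nu_t([0,1]).\tag{2.2}$$
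Since $\ell(t)=\log\int_{[0,1]}e^{ty}\nu(dy)-\kappa(t)$, we have
$$\kappa^{(v)}(t)=U^{(v-1)}(t)-\ell^{(v)}(t),\qquad v=1,2,\dots\tag{2.3}$$
In particular,
$$m(x)=E(Y\,|\,Y\le1,X=x)-\ell'(\eta(x)).$$
The restriction of $F_x$ to $[0,1]$ is observable. It determines $\eta(x)$ up to a constant, as well as $\ell(\eta(x))$. As $x$ varies, these pairs trace the graph of $\ell$, whose slope is the missing part of the mean.

### 2.2. Guided estimation under censoring

Fix a point $x_0$ and an integer $v\ge1$. The target $m_v$ is the $v$th cumulant of $F_{x_0}$. Thus $m_1=m(x_0)$, and $m_2$ is the conditional variance.

Let $z$ be a known vector of linearly independent $C^\infty$ functions on $[0,1]^d$, including the constant and the coordinates. We write $\eta=\theta^Tz+r$, where $\theta^Tz$ is the guide. For $s\ge1$ and $\underline s=\lceil s\rceil-1$, let $\mathcal H^s(L)$ consist of the functions whose partial derivatives of orders $0,\dots,\underline s$ are bounded by $L$, those of order $\underline s$ being $(s-\underline s)$-Hölder with constant $L$.

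The estimator uses the constants $s,L,\epsilon,M$ of Assumption 3.2 below, and two small constants $\gamma,R>0$ that are specified in the Appendix. Set $p=\max(2d,\underline s)$ and
$$H=\min\{1,(nL^2)^{-1/(2s+d)}\},\quad \rho=(nH^d)^{-1/2},\quad h^{-1}=\lceil H^{-1}\rho^{-1/(2d)}\rceil,\quad k=\lceil-\log_2(\epsilon+n^{-1/2})\rceil,$$
with $H=1$ if $L=0$. Divide the cube into $J=h^{-d}$ congruent cubes $B_j$ with centres $x_j$. In each cell, split the first $3N$ observations into three groups $g=1,2,3$ of size $N=\lfloor n/(6MJ)\rfloor$.

**Step 1: local product-limit estimators.** In group $g$ of cell $j$, let $\psi_i$ be the vector of monomials of degree at most $p$ in $(X_i-x_j)/h$, with first entry $1$. Put $\Gamma(y)=N^{-1}\sum_iI(T_i\ge y)\psi_i\psi_i^T$. Let $\Gamma^+(y)$ be its inverse after the eigenvalues below $\gamma$ have been raised to $\gamma$. With $\mathbf e=(1,0,\dots,0)^T$, define signed measures on $[0,1]$ by
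$$\hat\Lambda([0,y])=\frac1N\sum_i\delta_iI(T_i\le y)\,\mathbf e^T\Gamma^+(T_i)\psi_i,\qquad \hat F_{jg}([0,y])=1-\prod_{u\le y}\big(1-\hat\Lambda(\{u\})\big).$$
Let $u_{jg}=U_{\hat F_{jg}}(0)$ and $\ell_{jg}=\log\hat F_{jg}([0,1])$.

**Step 2: the canonical scale.** With all inverses taken on $[-4M,4M]$, put
$$\tilde\eta_j=U_{\hat F_{11}}^{-1}(u_{j1}),\qquad \hat\nu(dy)=\frac1J\sum_je^{-\tilde\eta_jy}\hat F_{j2}(dy),\qquad \hat U=U_{\hat\nu},\qquad \hat\eta_{jg}=\hat U^{-1}(u_{jg})\quad(g=2,3).$$
To first order, errors in the $\tilde\eta_j$ only tilt $\hat\nu$, which amounts to a harmless rebasing.

**Step 3: guided smoothing.** Let $\hat\theta$ be the least squares coefficient of the $\hat\eta_{j2}$ on the $z(x_j)$. Let $\omega_j$ be the weights giving the value at $x_0$ of a least squares polynomial of degree $\underline s$, fitted over the centres with $|x_j-x_0|_\infty\le H$. Put
$$\hat\eta_0=\hat\theta^Tz(x_0)+\sum_j\omega_j\{\hat\eta_{j2}-\hat\theta^Tz(x_j)\}.$$

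**Step 4: the tail correction.** The estimator has an *interior version*, with $(K,\beta)=(k,k^{-1})$, and a *general version*, with $(K,\beta)=(k^2,k^{-2d})$. Let $w^{[i]}(t)$ minimize
$$\Big(\sum_j|w_j|\Big)^2+\beta J\sum_jw_j^2$$
subject to $w_j=0$ when $|\hat\eta_{j2}-t|>R$, and to $\sum_jw_jq(\hat\eta_{j2})=q^{(i)}(t)$ for all polynomials $q$ of degree at most $k$. For $|\hat\eta_{j2}-\hat\eta_0|\le R$, put
$$D_j=\sum_lw_l^{[1]}(\hat\eta_{j2})\,\ell_{l2},\qquad \ell_j^*=\ell_{j3}+D_j(\hat\eta_{j2}-\hat\eta_{j3}).$$
This moves the independent estimate $\ell_{j3}$ along the curve to the abscissa $\hat\eta_{j2}$ used by the weights, and removes the first-order bias due to noisy abscissae. Following (2.3), we define
$$\hat m_v=\hat U^{(v-1)}(\hat\eta_0)-\sum_jw_j^{[v]}(\hat\eta_0)\,\ell_j^*.\tag{2.4}$$
We clip $\hat m_v$ to $[-\log n,\log n]$, and set it to $0$ if any step is undefined.

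## 3. Theoretical properties

### 3.1. Identification

**Assumption 3.1.** Model (2.1) holds with $\eta$ bounded, and $\kappa(t)<\infty$ for some $t>\sup\eta$. The restriction of $\nu$ to $[0,1]$ is neither zero nor a point mass. Censoring is conditionally independent, and $P(C\ge1|X)>0$ almost surely.

**Proposition 3.1.** *Within the model defined by Assumption 3.1, the following hold.*

1. *If the law of $\eta(X)$ is not carried by a finite set, the law of $(X,T,\delta)$ determines $F_x$, and hence $m(x)$, for almost every $x$.*
2. *If it is carried by a finite set, $C\le1$, and the support of $\nu$ has infinitely many points in $(1,\infty)$, then $m$ is not identified.*

### 3.2. The minimax rate

**Assumption 3.2.** For constants $M\ge2$, $L\in[0,1]$ and $\epsilon\ge0$:

* A1. $X$ has a density on $[0,1]^d$ with values in $[1/M,M]$. Censoring is conditionally independent, and $P(C\ge1|X=x)\ge1/M$ for all $x$.
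* A2. There are $\nu$ and $\eta$, with $\eta(x_0)=0$ and $|\eta|\le M$, such that $F_x$ has a density with respect to $\nu_{\eta(x)}$ with values in $[e^{-\epsilon},e^{\epsilon}]$, for every $x$.
* A3. $\kappa(\max\eta+1/M)\le M$, and each of $\nu([0,1])$, $\nu((1,\infty))$ and $U'(0)$ is at least $1/M$.
* A4. $\eta=\theta^Tz+r$, with $|\theta|\le M$ and $r\in\mathcal H^s(L)$.
* A5. $\min\eta\le-1/M$ and $\max\eta\ge1/M$.

Condition A1 is the only condition on censoring. In A2, the equality $\eta(x_0)=0$ is a normalization, and $\epsilon=0$ gives (2.1). In A3, $U'(0)$ is the variance of $\nu$ conditioned on $[0,1]$. The radius $L$ in A4 measures the error of the guide. Condition A5 keeps $\eta(x_0)$ away from the extreme values of $\eta$.

Let $\mathcal P(L,\epsilon)$ be the class defined by Assumption 3.2. Infima below are over all estimators, and $\epsilon\log^i(1/\epsilon)$ is read as $0$ when $\epsilon=0$.

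**Theorem 3.1.** *Let $x_0\in(0,1)^d$, $s\geq1$ and $v\ge1$, and let $M$ be sufficiently large. There are positive constants $c_1,c_2,\epsilon_0,n_0$ such that, for all $n\ge n_0$, $L\in[0,1]$ and $\epsilon\in[0,\epsilon_0]$, the interior version of (2.4) satisfies*
$$c_1\varphi_n\le\inf_{\tilde m}\sup_{\mathcal P(L,\epsilon)}E|\tilde m-m_v|\le\sup_{\mathcal P(L,\epsilon)}E|\hat m_v-m_v|\le c_2\varphi_n,$$
*where*
$$\varphi_n=L^{d/(2s+d)}n^{-s/(2s+d)}+\frac{(\log n)^{v+1/2}}{\sqrt n}+\epsilon\log^v(1/\epsilon).$$

**Remark 3.1.** The three terms have separate origins.

* The first is the cost of an imperfect guide. It is a lower bound even without censoring and with a known family.
* The second is the cost of the unseen tail. It is a lower bound even if $\eta$ and the restriction of $\nu$ to $[0,1]$ are known. Root-$n$ estimation is therefore impossible.
* The third is the cost of an imperfect model. It is attained by two laws that generate identical observations.

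**Remark 3.2.** Let $\epsilon=0$ and fix $L>0$. Consider the infeasible estimator that knows $\nu$, applies Step 3 to the values $U^{-1}(u_{j2})$, and evaluates $\kappa^{(v)}$ at the result. The proof shows that $\hat m_v$ differs from it by $o_p(n^{-s/(2s+d)})$. Ignorance of the family then has no first-order effect on this estimator.

### 3.3. Extreme points and restricted means

Let $\mathcal P'(L,\epsilon)$ be the larger class in which A5 is replaced by $\max\eta-\min\eta\ge2/M$.

**Theorem 3.2.** *Let $x_0\in[0,1]^d$, $s\ge1$ and $v\ge1$, and let $M$ be sufficiently large. There are $\epsilon_0>0$ and $n_0$ such that, for $n\ge n_0$, $L\in[0,1]$ and $\epsilon\in[0,\epsilon_0]$, the maximal risk over $\mathcal P'(L,\epsilon)$ of the general version of (2.4) is at most a constant times*
$$L^{d/(2s+d)}n^{-s/(2s+d)}+\frac{(\log n)^{2v+d}}{\sqrt n}+\epsilon\log^{2v}(1/\epsilon).$$
*At the vertex $x_0=0$, this is the order of the minimax risk.*

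For $\epsilon=0$ and fixed $L>0$, the uncensored rate is thus attained at every point.

One might suspect that the mean is estimable because the whole tail is accurately estimable. The next result shows that this is not the reason.

**Proposition 3.2.** *Let $x_0\in(0,1)^d$ and $\tau>1$, and let $M$ be sufficiently large. For some $c>0$ and all large $n$,*
$$\inf_{\tilde m}\sup_{\mathcal P(0,0)}E\big|\tilde m-E(\min(Y,\tau)|X=x_0)\big|\ge c\,\frac{\log\log n}{\log n}.$$

Over the same class, the unrestricted mean is estimable at rate $(\log n)^{3/2}/\sqrt n$.

## 4. Conclusions

In a generalized linear model satisfying Assumption 3.2, the conditional mean and variance can be estimated under limited follow-up without specifying the family or the censoring mechanism. A guide improves the rate down to a floor that exceeds the parametric rate only by a power of $\log n$.

Like any extrapolation, the method rests on an assumption about unobserved times, here that the tilt structure continues after the horizon. Theorem 3.1 gives the exact order of the damage when this is slightly wrong. The estimator was designed to attain the rates, and we have not studied its finite sample behaviour. Adaptive tuning and efficient constants remain open.

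## Appendix: Proofs

We use the Efron–Stein and bounded differences inequalities [2], and the Bernstein, Markov and Chebyshev inequalities for polynomials [5].

*Proof of Proposition 3.1.* 1. Suppose that $(\nu,\eta)$ and $(\nu^*,\eta^*)$ give the same observed law. Conditionally independent censoring identifies $F_x$ on $[0,1]$, so the two restrictions agree for all $x$ in a set $S$ of probability one. Rebase both pairs at a point of $S$. Then $\nu=\nu^*$ on $[0,1]$, and the two share the strictly increasing function $U$. Hence $\eta=\eta^*$ on $S$.

Comparing the masses of $[0,1]$ gives $\kappa=\kappa^*$ on $\eta(S)$. This set is infinite and bounded, and its accumulation points lie inside the domains of analyticity of both functions. The Laplace transforms therefore agree, and $\nu=\nu^*$.

2\. Let $t_1,\dots,t_q$ be the atoms of $\eta(X)$, rebased so that $t_1=0$. Choose $B$ such that $(1,B)$ contains $q+1$ support points of $\nu$. A nontrivial linear combination of $y,e^{t_1y},\dots,e^{t_qy}$ has at most $q$ real zeros. These functions are thus linearly independent in $L^2(\nu|_{(1,B)})$.

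Let $\chi$ be the residual of $y$ after projection on the exponentials, extended by zero outside $(1,B)$. For small $c>0$, the probability measure $(1+c\chi)\nu$ has the same values $\kappa(t_i)$ and the same restriction to $[0,1]$ as $\nu$. It gives the same observed law, but its mean differs by $c\int\chi^2d\nu>0$. □

### Preliminaries for the upper bounds

We treat Theorems 3.1 and 3.2 together, through $(K,\beta)$. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M,d,s,v,z,x_0$. Throughout, $n$ is large and $\epsilon_0$ is small. The tuning gives
$$n^{-1/2}\le\rho\le n^{-s/(2s+d)},\quad LH^s\le\rho,\quad N\asymp\rho^{-3/2},\quad JN\asymp n,\quad Lh^s+h^{p+1}\lesssim\rho^{1+1/(2d)},$$
and $\rho=\max\{L^{d/(2s+d)}n^{-s/(2s+d)},n^{-1/2}\}$. Put
$$b=\epsilon+\rho^{1+1/(2d)},\qquad \sigma=\epsilon+\rho^{3/4}\sqrt{\log n}.$$
Then $b$, $\rho$ and $2^{-k}$ are at most $\sigma$. Since $k\lesssim\min\{\log n,\log(1/\epsilon)\}$, the quantity $k^2(\sigma+h)$ can be made as small as we wish.

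We record some consequences of A2–A4. The function $\eta$ is Lipschitz. By Markov's inequality, $\nu((1,B])\ge1/(2M)$ for a constant $B$. Hence, for $t\in[-2M,\max\eta+1/(2M)]$, the function $\kappa$ is bounded, and $\nu_t([0,1])$ and $\nu_t((1,\infty))$ are bounded below. On that interval,
$$\lambda(t,y)=e^{ty}\Big/\int_{[y,\infty)}e^{tu}\nu(du)$$
has bounded $t$-derivatives of each fixed order, uniformly in $y\in[0,1]$. On any fixed compact interval, $U'\gtrsim1$ and the derivatives of $U$ are bounded. Cumulants are polynomials in moments, so $m_v=\kappa^{(v)}(0)+O(\epsilon)$.

The functions $\int_{[0,1]}e^{ty}d\nu$ and $\int e^{ty}d\nu$ are at least $1/M$ at zero and have bounded derivatives on the complex disc $|t|\le1/(2M)$. We can therefore fix a constant $R\le1/(32M)$ such that $\ell$ is analytic and bounded on $|t|\le16R$. By Cauchy's estimates, its Taylor polynomial $\ell_k$ of degree $k$ at zero satisfies
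$$\sup_{|t|\le4R}|\ell^{(i)}(t)-\ell_k^{(i)}(t)|\lesssim2^{-k},\qquad 0\le i\le v.\tag{A.1}$$

Each cell contains at least $3N$ observations, except with total probability at most $Je^{-cN}\le1/n$. We condition on the cell labels and on this event. The $3J$ groups are then independent, each being an i.i.d. sample from the law given $X\in B_j$. By A1 and A3, $E\Gamma(1)\succeq2\gamma I$ for a constant $\gamma>0$. This defines $\gamma$.

Write $\eta_j=\eta(x_j)$, and let $F_j$ be the restriction of $\nu_{\eta_j}$ to $[0,1]$. For a signed measure on $[0,1]$, put $\|\mu\|=|\mu([0,1])|+\int_0^1|\mu([0,y])|dy$. We shall use
$$\int_{[0,y]}\phi\,d\mu=\phi(y)\mu([0,y])-\int_0^y\phi'(u)\mu([0,u])du.\tag{A.2}$$
It implies $|\int\phi\,d\mu|+\|\phi\mu\|\lesssim\|\phi\|_{C^1}\|\mu\|$.

**Lemma A.1.** *For $y\in[0,1]$ and $\|\phi\|_{C^1}\lesssim1$, the variable $\int_{[0,y]}\phi\,d(\hat F_{jg}-F_j)$ has mean $O(b)$ and variance $O(1/N)$. For a suitable constant $c_0$, the events $\mathcal E_g=\{\max_j\|\hat F_{jg}-F_j\|\le c_0\sigma\}$ have probability at least $1-1/n$.*

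*Proof.* Let $\hat S(y)=1-\hat F_{jg}([0,y])$ and $S(y)=1-F_j([0,y])$. The total variation of $\hat\Lambda$ is $O(1)$, so $\hat S$ is bounded.

The map $\Gamma\mapsto\Gamma^+$ is Lipschitz, being the Euclidean projection on $\{\Gamma\succeq\gamma I\}$ followed by inversion. Replacing one observation thus changes $\hat\Lambda$ by $O(1/N)$ in total variation. By telescoping the product, it changes $\hat S$ by $O(1/N)$ uniformly. The variance bound follows from (A.2) and the Efron–Stein inequality.

The hazard measure of $F_x$ is $\lambda_x(y)\nu(dy)$, where $\lambda_x(y)=\lambda(\eta(x),y)+O(\epsilon)$. Let $\pi_j$ be the sum of the Taylor polynomials at $x_j$ of $\theta^Tz$, of degree $p$, and of $r$, of degree $\underline s$. It has bounded coefficients, and $|\eta-\pi_j|\lesssim h^{p+1}+Lh^s$ on $B_j$. Expanding the smooth function $x\mapsto\lambda(\pi_j(x),y)$ to order $p$ gives a vector $\mathbf c(y)$ such that
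$$\lambda_{X_i}(y)=\psi_i^T\mathbf c(y)+O(b),\qquad \mathbf e^T\mathbf c(y)=\lambda(\eta_j,y).$$

The process
$$\mathcal M_i(y)=\delta_iI(T_i\le y)-\int_{[0,y]}I(T_i\ge u)\lambda_{X_i}(u)\nu(du)$$
is a martingale, whether or not there are ties [11, Chapter 1]. Let $\Lambda(dy)=\lambda(\eta_j,y)\nu(dy)$. If $\Gamma(1)\succeq\gamma I$, then $\Gamma^+(y)=\Gamma(y)^{-1}$ for all $y\le1$. Therefore
$$(\hat\Lambda-\Lambda)(dy)=\frac1N\sum_i\mathbf e^T\Gamma^+(y)\psi_i\,\mathcal M_i(dy)+O\big(b+I\{\Gamma(1)\not\succeq\gamma I\}\big)\nu(dy).$$
Hoeffding's inequality gives $P(\Gamma(1)\not\succeq\gamma I)\lesssim e^{-cN}\lesssim b$. By Duhamel's identity [12],
$$\hat S(y)-S(y)=-\int_{[0,y]}\hat S(u-)\frac{S(y)}{S(u)}(\hat\Lambda-\Lambda)(du).$$
The martingale integrands are bounded and predictable, so $|E\hat S(y)-S(y)|\lesssim b$. With (A.2), this proves the bound on the mean.

Finally, $\|\hat F_{jg}-F_j\|$ has expectation $O(b+N^{-1/2})$ and bounded differences $O(1/N)$. The bounded differences inequality and a union bound complete the proof. □

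Let $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, and define
$$\xi_{jg}=\frac{\int\{y-U(\eta_j)\}\,(\hat F_{jg}-F_j)(dy)}{U'(\eta_j)F_j([0,1])},\qquad \zeta_{jg}=\frac{(\hat F_{jg}-F_j)([0,1])}{F_j([0,1])}.$$
The pairs $(\xi_{jg},\zeta_{jg})$ are independent, with means $O(b)$ and variances $O(1/N)$. On $\mathcal E_g$ they are $O(\sigma)$, and Taylor expansion gives
$$U^{-1}(u_{jg})=\eta_j+\xi_{jg}+O(\sigma^2),\qquad \ell_{jg}=\ell(\eta_j)+\zeta_{jg}+O(\sigma^2).\tag{A.3}$$

**Lemma A.2.** *There are random variables $a$ and $\Delta\ge\sigma^2$, depending only on groups 1 and 2, with the following properties. First, $E[\Delta I(\mathcal E_1)]\lesssim\sigma^2+b+n^{-1/2}$. Second, on $\mathcal E_1\cap\mathcal E_2$ we have $|a|\le M+1$, $\Delta\lesssim\sigma$ and*
$$\sup_{|t|\le4M}|\hat U^{(i)}(t)-U^{(i)}(t+a)|\lesssim\Delta,\qquad0\le i\le v.\tag{A.4}$$
*Third, on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_g$, for $g=2,3$ and uniformly in $j$,*
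$$\hat\eta_{jg}+a=\eta_j+\xi_{jg}+O(\Delta).\tag{A.5}$$

*Proof.* We begin with a stability property. Suppose that $\|\mu-\bar c\,e^{ay}\nu|_{[0,1]}\|\le\Delta'$, where $\bar c\asymp1$, $|a|\le M+1$ and $\Delta'$ is small. By (A.2), the difference $U_\mu-U(a+\cdot)$ and its first $v$ derivatives are $O(\Delta')$ on $[-4M,4M]$. Hence $U_\mu$ is increasing there, and
$$U_\mu^{-1}(U(t))=t-a+O(\Delta')\quad\text{for }|t|\le M+1.$$

Apply this to $\mu=\hat F_{11}$ and use (A.3). On $\mathcal E_1$, the numbers $\alpha_j=\eta_j-\tilde\eta_j$ all equal $\eta_1+O(\sigma)$. Let $a$ be their average with weights proportional to $e^{-\kappa(\eta_j)}$, and let $\bar c=J^{-1}\sum_je^{-\kappa(\eta_j)}$. In the expansion around $a$ the linear terms cancel, so that on $[0,1]$
$$\frac1J\sum_je^{-\tilde\eta_jy}F_j(dy)=\frac1J\sum_je^{-\kappa(\eta_j)}e^{\alpha_jy}\nu(dy)=\bar c\,e^{ay}\{1+O(\sigma^2)\}\nu(dy).$$
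Put
$$\Delta=\sigma^2+\Big\|\frac1J\sum_je^{-\tilde\eta_jy}(\hat F_{j2}-F_j)\Big\|.$$
Then $\Delta\lesssim\sigma$ on $\mathcal E_1\cap\mathcal E_2$. Given group 1, the summands are independent, so Lemma A.1 yields the bound on the expectation. The stability property for $\mu=\hat\nu$ gives (A.4) and, together with (A.3), gives (A.5). □

Write $t_j=\hat\eta_{j2}+a$ for $j=1,\dots,J$, and $t_0=\hat\eta_0+a$. On $\mathcal E_1\cap\mathcal E_2$ we have $t_j=\eta_j+O(\sigma)$ for $j\geq1$.

**Lemma A.3.** *On $\mathcal E_1\cap\mathcal E_2$ we have $|t_0|\lesssim\sigma$. Moreover, $E[|t_0|I(\mathcal E)]\lesssim\rho+b+\sigma^2$.*

*Proof.* Since $h/H\to0$, the normalized Gram matrices of the two fits in Step 3 are Riemann sums for uniformly positive definite matrices. Hence $|\omega_j|\lesssim(JH^d)^{-1}$, with $O(JH^d)$ nonzero terms. Polynomial reproduction gives
$$\Big|z(x_0)-\sum_j\omega_jz(x_j)\Big|\lesssim H^s,\qquad \Big|r(x_0)-\sum_j\omega_jr(x_j)\Big|\lesssim LH^s.$$
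Thus $\hat\eta_0=\sum_j\omega_j'\hat\eta_{j2}$, with deterministic weights $\omega'_j=\omega_j+O(H^s/J)$. These reproduce $z$ exactly, and in particular they sum to one. Since $|r|\le L$ and $\eta(x_0)=0$, we get $|\sum_j\omega_j'\eta_j|\lesssim LH^s\le\rho$. Also $\sum_j|\omega'_j|\lesssim1$ and $N^{-1}\sum_j\omega_j'^2\lesssim\rho^2$. By (A.5),
$$t_0=\sum_j\omega_j'\xi_{j2}+O(\rho+\Delta),$$
and both assertions follow. □

**Lemma A.4.** *Work on $\mathcal E_1\cap\mathcal E_2$. Let $|t|\le2R$, let $t$ be within $O(\sigma)$ of the range of $\eta$, and let $1\le i\le v$. Then $w=w^{[i]}(t-a)$ exists and*
$$\sum_j|w_j|\lesssim K^i,\qquad \sum_jw_j^2\lesssim\frac{K^{2i}}{\beta J},\qquad \Big|\sum_jw_j\ell(t_j)-\ell^{(i)}(t)\Big|\lesssim K^i2^{-k}.$$

*Proof.* We claim that, for an integer $Q\gtrsim\beta J$, every nonzero polynomial $q$ of degree at most $k$ admits an interval $I\subset[t-R,t+R]$ such that
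$$|q^{(i)}(t)|\lesssim K^i\min_I|q|\quad\text{and}\quad\#\{j\geq1:t_j\in I\}\ge Q.\tag{A.6}$$

*Interior version.* Rescale $[t-R,t+R]$ to $[-1,1]$. Let $\bar q(u)=(1-u^2)^kq(u)$, and let $|\bar q|$ attain its maximum $G$ on $[-1,1]$ at $u^*$. By Chebyshev's inequality,
$$\max_{[-1,1]}|q|\le4^k\max_{[-1/2,1/2]}|q|\le(16/3)^kG.$$
Hence $1-u^{*2}\ge3/16$, so $|u^*|<0.91$. Bernstein's inequality gives $|\bar q'|\le10kG$ on $[-0.95,0.95]$. Thus $|q|\ge|\bar q|\ge G/2$ on the interval of length $1/(20k)$ centred at $u^*$.

Repeated use of Bernstein's inequality on nested intervals gives $|\bar q^{(l)}(0)|\lesssim k^lG$ for $l\le v$. The $l$th derivative of $(1-u^2)^{-k}$ at zero is $O(k^{l/2})$. Leibniz's rule now yields the first part of (A.6), with $|I|=R/(20k)$.

For the count, note that $I\subset[-1/(2M),1/(2M)]$. By A5 and the Lipschitz property, $[0,1]^d$ contains two cubes $B_-$ and $B_-+y_0$, of side bounded below, on which $\eta\le-1/(2M)$ and $\eta\ge1/(2M)$ respectively. Let $I'$ be the middle third of $I$. For each $x\in B_-$, the Lipschitz function $u\mapsto\eta(x+uy_0)$ on $[0,1]$ crosses $I'$. It therefore lies in $I'$ on a set of measure $\gtrsim|I'|$. Integrating over $x\in B_-$ and using Fubini's theorem gives $\mathrm{Leb}\{\eta\in I'\}\gtrsim1/k$. Every cell meeting this set has $t_j\in I$, because $k(\sigma+h)$ is small. There are $\gtrsim J/k$ such cells.

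*General version.* The range of $\eta$ contains an interval $W$ of length $R/2$ within distance $O(\sigma)$ of $t$. Let $G=\max_W|q|$. Since $k^2\sigma$ is small, Chebyshev's inequality gives $|q|\lesssim G$ on the convex hull of $W$ and $t$. Markov's inequality then gives $|q^{(i)}(t)|\lesssim k^{2i}G$. It also shows that $|q|\ge G/2$ on an interval $I\subset W$ of length $|W|/(4k^2)$.

The midpoint of $I$ is a value of $\eta$. By the Lipschitz property, $\eta$ lies in the middle third of $I$ on a set of measure $\gtrsim k^{-2d}$. As before, $\gtrsim Jk^{-2d}$ nodes lie in $I$. This proves (A.6).

Now consider the vectors $w$ supported on $\{j:|t_j-t|\le R\}$ with $\sum|w_j|\le1$ and $\max|w_j|\le1/Q$. The functionals $q\mapsto\sum w_jq(t_j)$ form a compact convex set. Placing weights $\pm1/Q$ on $Q$ nodes in $I$ shows that its support function at $q$ is at least $\min_I|q|$. By (A.6) and the separation theorem, the set contains $q\mapsto cK^{-i}q^{(i)}(t)$ for a constant $c>0$.

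The program of Step 4 is therefore feasible, with value $O(K^{2i})$. This gives the first two bounds. The third follows from exactness for $\ell_k$ and from (A.1). □

*Proof of the upper bounds in Theorems 3.1 and 3.2.* Work on $\mathcal E$. Lemma A.4 applies at $t_0$ and at each $t_j$ with $|t_j-t_0|\le R$. For the nodes used, $\ell_{l2}=\ell(t_l)+O(\sigma)$. Hence
$$D_j=\ell'(t_j)+O(K\sigma)=\ell'(\eta_j)+O(K\sigma).$$
By (A.5), $\hat\eta_{j2}-\hat\eta_{j3}=t_j-\eta_j-\xi_{j3}+O(\Delta)$, and this is $O(\sigma)$. With (A.3), we obtain
$$\begin{aligned}\ell_j^*&=\ell(\eta_j)+\zeta_{j3}+\ell'(\eta_j)(t_j-\eta_j-\xi_{j3})+O(\Delta+K\sigma^2)\\&=\ell(t_j)+\zeta_{j3}-\ell'(\eta_j)\xi_{j3}+O(\Delta+K\sigma^2).\end{aligned}$$
Let $w=w^{[v]}(\hat\eta_0)$ and $Z=\sum_jw_j\{\zeta_{j3}-\ell'(\eta_j)\xi_{j3}\}$. By (2.3), (A.4) and Lemma A.4, the estimator before clipping satisfies
$$\hat m_v=\kappa^{(v)}(t_0)-Z+O\big(K^v(\Delta+K\sigma^2+2^{-k})\big).\tag{A.7}$$

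The weights depend only on groups 1 and 2. Given these groups, on $\mathcal E_1\cap\mathcal E_2$, the variable $Z$ has mean $O(K^vb)$ and variance $O(K^{2v}/(\beta n))$. Also $|\kappa^{(v)}(t_0)-m_v|\lesssim|t_0|+\epsilon$.

Since $m_v$ is bounded, clipping does not increase the error, and the exceptional events contribute $O(n^{-1}\log n)$. Lemmas A.2 and A.3 give
$$E|\hat m_v-m_v|\lesssim\rho+K^v\big(b+K\sigma^2+2^{-k}+(\beta n)^{-1/2}\big).$$
Now $K^v\rho^{1+1/(2d)}$ and $K^{v+1}\rho^{3/2}\log n$ are $o(\rho)$. Furthermore $K\epsilon\lesssim1$ and $2^{-k}\le\epsilon+n^{-1/2}$. Therefore
$$E|\hat m_v-m_v|\lesssim\rho+K^v(\beta n)^{-1/2}+K^v\epsilon.$$
Inserting the two choices of $(K,\beta)$ proves both upper bounds.

For $\epsilon=0$ and fixed $L>0$, the last two terms of (A.7) are $o_p(\rho)$. By (A.3) and (A.5), $t_0=\sum_j\omega_j'U^{-1}(u_{j2})+O(\Delta)$. This proves Remark 3.2. □

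### Lower bounds

We use the two-point method [24, Chapter 2]. If two members of a class give single observations at $\chi^2$-divergence at most $1/n$, the minimax risk is at least a constant times the difference of their targets.

Take $X$ uniform, $C\equiv1$, and $\nu(\{i\})=(1-e^{-3})e^{-3i}$ for $i=0,1,\dots$. For Theorem 3.1 and Proposition 3.2, let $\eta(x)$ be the first coordinate of $x-x_0$. For Theorem 3.2, with $x_0=0$, let $\eta(x)$ be the average of the coordinates of $x$. In both cases $|\eta|\le1$. For large $M$, this law and the perturbations below belong to the relevant class.

Given $X=x$, the observation records only whether $Y=0$, $Y=1$ or $Y>1$. All three probabilities are bounded below.

*Proof of the lower bounds in Theorems 3.1 and 3.2.* It suffices to obtain each of the three terms separately.

*First term.* We may assume $nL^2\ge1$, since otherwise the second term dominates. Add $cLH^s\phi_0((x-x_0)/H)$ to $\eta$ and rebase, where $\phi_0$ is a smooth compactly supported function with $\phi_0(0)=1$ and $c$ is small. Even for uncensored observations, the divergence is $O(c^2L^2H^{2s+d})=O(c^2/n)$. Since $\kappa(t)=\mathrm{const}+\sum_{i\ge1}e^{i(t-3)}/i$, the derivative $\kappa^{(v+1)}$ is bounded below near zero. The targets therefore differ by $\gtrsim LH^s=\rho$.

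*A perturbation of the tail.* From here on, $k$ is an odd integer to be chosen, and $(K,\beta)$ depends on $k$ as in Step 4. Let $\mathcal T_k$ be the Chebyshev polynomial. It is odd, $\mathcal T_k'(0)=\pm k$, and $|\mathcal T_k(u)|\le\min(1,k|u|)$ on $[-1,1]$. Also $|\mathcal T_k|\le3^k$ on the complex unit disc. For the two theorems respectively, define the polynomials
$$\Pi(u)=\frac{\mathcal T_k(u)^{v+1}}{ku},\qquad \Pi(u)=\frac{\mathcal T_k(\sqrt u)^{2v+2d}}{(k^2u)^d}.$$
Each has degree $O(k)$, is bounded by $e^{O(k)}$ on the unit disc, and equals $\pm(Ku)^v+O(u^{v+1})$ as $u\to0$. The first is bounded in modulus by $\min\{1,|Ku|^{-1}\}$ on $[-1,1]$, and the second by $\min\{1,(Ku)^{-d}\}$ on $[0,1]$.

For $A>0$, put
$$\Phi(t)=Ae^{2t}\,\Pi\Big(\frac{e^t-1}{2}\Big)=\sum_{i\ge2}\Phi_ie^{it}.$$
The preceding bounds give
$$\sup_x|\Phi(\eta(x))|\lesssim A,\qquad \int\Phi(\eta(x))^2dx\lesssim A^2\beta.\tag{A.8}$$
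There are $O(k)$ coefficients, and Cauchy's estimates give $|\Phi_i|\le Ae^{O(k)}$. Hence there is a constant $c_3$ such that $|\Phi_i|\le\nu(\{i\})/2$ for all $i$ whenever $A\le e^{-c_3k}$.

Since $\Phi(0)=0$, adding the masses $\Phi_i$ to $\nu$ gives a probability measure $\nu^*$, equal to $\nu$ on $[0,1]$. Its cumulant function satisfies $e^{\kappa^*}=e^\kappa+\Phi$. As $\Phi$ vanishes to order $v$ at zero,
$$|\kappa^{*(v)}(0)-\kappa^{(v)}(0)|=v!\,A(K/2)^v.\tag{A.9}$$
Under $\nu_{\eta(x)}$ and $\nu^*_{\eta(x)}$, the probabilities of the three observable outcomes differ by $O(|\Phi(\eta(x))|)$.

*Second term.* Let $k$ be the largest odd integer with $e^{c_3k}\le n^{1/4}$, and let $A=c(\beta n)^{-1/2}$. Then $A\le e^{-c_3k}$ for large $n$. By (A.8), the divergence is at most $1/n$ for small $c$. By (A.9), the risk is $\gtrsim K^v(\beta n)^{-1/2}$, with $k\asymp\log n$.

*Third term.* For $\epsilon>0$, let $k$ be the largest odd integer with $e^{c_3k}\le1/\epsilon$, and let $A=c\epsilon$. Rescale $\nu^*_{\eta(x)}$ separately on $[0,1]$ and on $(1,\infty)$, so that these sets receive the same masses as under $\nu_{\eta(x)}$. Call the result $F_x^*$.

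By (A.8), both factors lie in $[e^{-\epsilon},e^\epsilon]$ for small $c$, so A2 holds. At $x_0$ both factors equal one. Since $F_x^*=\nu_{\eta(x)}$ on $[0,1]$, the observed laws coincide. By (A.9), the targets differ by $\gtrsim\epsilon K^v$, with $k\asymp\log(1/\epsilon)$. □

*Proof of Proposition 3.2.* For even $k$, there are two probability measures on $[-1,1]$ with equal moments up to order $k$, whose integrals of $|y|$ differ by $\gtrsim1/k$ [4, Lemma 1]. Map them affinely to measures $\mu_0,\mu_1$ on the interval with centre $\tau$ and half-length $(\tau-1)/2$. Take $(\nu+\mu_0)/2$ and $(\nu+\mu_1)/2$ as baselines.

The baselines agree on $[0,1]$. By Taylor's formula, their Laplace transforms differ by at most $c^k/k!$ on $[-1,1]$, where $c$ depends on $\tau$. For a suitable $k\asymp\log n/\log\log n$, this is at most $1/n$, so the divergence is at most $1/n$ for large $n$. Since $\min(y,\tau)=(y+\tau-|y-\tau|)/2$, the restricted means at $x_0$ differ by $\gtrsim1/k$. □
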